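# A Short Proof of the Interpolation Theorem for Blackbox Combinatorial Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Blackbox differentiation trains a network containing a combinatorial solver by replacing a piecewise constant loss with a continuous function $f_\lambda$. The theorem of Vlastelica, Paulus, Musil, Martius and Rolínek that justifies it says that $f_\lambda$ is built from affine interpolators displaced by at most $C\lambda$. We give a short proof whose main step is to translate one line segment. It uses no polyhedral geometry, allows arbitrary tie-breaking, and shows that $C$ can be taken to be the norm of the incoming gradient. We also show that the original statement needs a qualification when the weights are restricted to a proper subset of $\mathbb R^N$.

## 1 Introduction

A combinatorial solver has finitely many outputs, so a loss computed from its output has zero gradient almost everywhere. Vlastelica et al. (2020) obtain a useful training signal by calling the solver a second time, on perturbed weights. Their Theorem 1 describes the function $f_\lambda$ whose gradient this procedure returns. It is continuous and piecewise affine (Property A1). It departs from the linearized loss on a set that shrinks as $\lambda$ decreases (Property A2). On that set, it interpolates between values of the loss, with displacement linear in $\lambda$ (Property A3).

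The difficulty lies in Property A3. The original proof partitions the weight space into polytopes, computes how far their facets move under the perturbation, and builds enlarged polytopes. It then uses the fact that every point of an enlarged polytope is close to the original one. This is an error bound of the type proved by Hoffman (1952), and its constant is left unspecified.

In this paper, we replace that construction by a single step. **The two solver calls already provide a point in each of the two relevant regions.** Along the segment joining them, the affine piece of $f_\lambda$ drops by exactly the difference of the two losses. Sliding the segment along its own line, by at most its own length, makes the values at its ends equal to those losses. The resulting constant is **independent of the combinatorial problem**.

## 2 Related Work

The function $f_\lambda$ and its relatives have been studied for two reasons.

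**Motivated by surrogate losses.** Differences of two optimal values occur in the structured ramp loss (Do et al., 2008). Updates that compare a perturbed solution with an unperturbed one appear in McAllester et al. (2010) and Domke (2010). Gupta & Huang (2024) identify the blackbox surrogate as a forward difference of the concave optimal value function.

**Motivated by optimization layers.** Paulus et al. (2024) recognize $f_\lambda$ as a lower Lagrange–Moreau envelope, prove Lipschitz continuity, and compute its limit as $\lambda\to0^+$. Formula (4) below is a special case of their envelope, and we use it to shorten the proof of A2. Sahoo et al. (2023) show that moving the weights along the incoming gradient leads to a solution with lower linearized loss whenever one exists.

To our knowledge, the only earlier proof of A3 is that of Vlastelica et al. (2020). The argument for A1, the affine pieces, and the computation of $y_\lambda$ by a second solver call are also theirs, and we rederive each of them. Our contribution is the proof of A3 with its explicit constant, together with the treatment of restricted domains.

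## 3 Method

Let $Y\subset\mathbb R^N$ be a finite nonempty set of solutions and $W\subseteq\mathbb R^N$ a set of admissible weights. A solver is a map
$$
w\mapsto y(w)\in\operatorname*{arg\,min}_{y\in Y}\; w\cdot y,
$$
with ties broken in any way. If it is given only on $W$, we extend it to $\mathbb R^N$ by choosing minimizers.

Fix an output $\hat y$, and let $u=\frac{\mathrm dL}{\mathrm dy}(\hat y)$ be the gradient of the loss $L$ there. The linearized loss is
$$
f(y)=L(\hat y)+u\cdot(y-\hat y).
$$

### 3.1 Construction and Properties of $f_\lambda$

For $\lambda>0$, let $y_\lambda(w)$ minimize $w\cdot y+\lambda f(y)$ over $Y$, and set
$$
f_\lambda(w)=f\bigl(y_\lambda(w)\bigr)-\frac1\lambda\bigl[w\cdot y(w)-w\cdot y_\lambda(w)\bigr]. \tag{1}
$$
Write $W^\lambda_{\rm dif}=\{w\in W: f_\lambda(w)\ne f(y(w))\}$.

**Property A1.** The function $f_\lambda$ is continuous and piecewise affine, whatever $\lambda>0$ is chosen.

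**Property A2.** If $0<\lambda_1\le\lambda_2$, then $W^{\lambda_1}_{\rm dif}\subseteq W^{\lambda_2}_{\rm dif}$. Moreover, $W^\lambda_{\rm dif}\to\emptyset$ as $\lambda\to0^+$.

As in the original paper, the limit means that almost every $w\in W$ lies outside $W^\lambda_{\rm dif}$ for all small $\lambda$.

Given $y_1,y_2\in Y$, let $P_k=\{x\in\mathbb R^N: y(x)=y_k\}$. A function $g$ on a set $G\subseteq\mathbb R^N$ is a *$\delta$-interpolator* of $f$ between $y_1$ and $y_2$ if

- $g$ is affine and not constant;
- $g(G)$ is the interval with endpoints $f(y_1)$ and $f(y_2)$;
- for $k=1,2$, some $w_k\in G$ satisfies $g(w_k)=f(y_k)$ and $\operatorname{dist}(w_k,P_k)\le\delta$.

**Property A3.** There is a constant $C$ such that, for every $\lambda>0$, finitely many $C\lambda$-interpolators make up $f_\lambda$ on $W^\lambda_{\rm dif}$. They may be incomplete, meaning that $f_\lambda$ may use each one on only part of its domain.

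**Theorem 1** (Vlastelica et al., 2020; with an explicit constant). *The function $f_\lambda$ has Properties A1, A2 and A3, and one can take $C=\|u\|$.*

The complete proof is in Section A.1.

### 3.2 Restricted Weight Domains

Call an interpolator *confined* to $W$ if $G\subseteq W$ and the distance bounds hold with $P_k\cap W$ in place of $P_k$. The original definition is worded in this way. For $W=\mathbb R^N$ there is no difference, and Theorem 1 gives the original statement literally. The same is true of A1 and A2 for every $W$. For a general $W$, however, A3 with confined interpolators is false.

**Example 1** (Two obstructions). Let $N=1$, $Y=\{0,1\}$ and $f(y)=-y$. For $0<w<\lambda$ we have $y(w)=0$ and $f_\lambda(w)=w/\lambda-1\ne f(0)$.

On $W=(0,\infty)$ the solver never returns $1$, so no confined interpolator exists. On $W=[-1,1]$ it returns both solutions, but for $\lambda>1$ the piece $w/\lambda-1$ does not reach $f(0)=0$ inside $W$.

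This is why Theorem 1 completes the interpolators in $\mathbb R^N$. On polyhedral domains, these two obstructions are the only ones. By (1), wherever $y(w)=y_1$ and $y_\lambda(w)=y_2$, the function $f_\lambda$ agrees with
$$
g(x)=f(y_2)+\frac1\lambda\,x\cdot(y_2-y_1). \tag{2}
$$
We give $g$ the domain
$$
G=\{x\in\mathbb R^N: f(y_2)\le g(x)\le f(y_1)\}. \tag{3}
$$

**Proposition 1.** *Let $W$ be a closed convex polyhedron, and let ties be broken by a fixed ordering of $Y$. There is a constant $C$ with the following property. For all $\lambda>0$ and $w\in W^\lambda_{\rm dif}$, the function $g$ on $G\cap W$ is a confined $C\lambda$-interpolator between $y_1=y(w)$ and $y_2=y_\lambda(w)$ if and only if*

*(i) the solver returns $y_2$ somewhere in $W$, and*

*(ii) $g$ takes the value $f(y_1)$ somewhere in $W$.*

*Both conditions always hold if $W=[0,\infty)^N$ and $Y$ consists of indicator vectors of sets none of which contains another.*

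The last case covers shortest paths, traveling salesman tours and perfect matchings with nonnegative edge weights. Proposition 1 is proved in Section A.2 and is not used for Theorem 1.

## 4 Discussion

The interpolation property of $f_\lambda$ can be read off the line through the two inputs that the solver receives. The proof also gives more than A3 asks for. Given any $w\in W^\lambda_{\rm dif}$, its interpolator attains both endpoint values within distance $\lambda\|u\|$ of $w$ itself. The length of the perturbation in the backward pass therefore bounds how far the interpolation reaches, whatever the size or shape of $Y$.

## A Appendix

### A.1 Proof of Theorem 1

Since $y_\lambda(w)$ minimizes $w\cdot z+\lambda f(z)$ over $z\in Y$, definition (1) reads
$$
f_\lambda(w)=\min_{z\in Y}\Bigl\{f(z)+\frac1\lambda\,w\cdot\bigl(z-y(w)\bigr)\Bigr\}. \tag{4}
$$
In particular, $f_\lambda$ does not depend on which minimizer $y_\lambda(w)$ is chosen. As functions of $z$, the objectives $w\cdot z+\lambda f(z)$ and $(w+\lambda u)\cdot z$ differ by a constant, so we choose $y_\lambda(w)=y(w+\lambda u)$.

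**Proof of Property A1.** By (4),
$$
\lambda f_\lambda(w)=\min_{z\in Y}\{w\cdot z+\lambda f(z)\}-\min_{z\in Y}w\cdot z .
$$
Each term is a minimum of finitely many affine functions, hence continuous and piecewise affine. ∎

**Proof of Property A2.** Taking $z=y(w)$ in (4) gives $f_\lambda(w)\le f(y(w))$, so $W^\lambda_{\rm dif}$ is where this inequality is strict. The gaps $w\cdot(z-y(w))$ are nonnegative. Hence $f_\lambda(w)$ is non-increasing in $\lambda$, and the sets are nested.

Outside the finitely many hyperplanes $\{w:w\cdot z=w\cdot z'\}$, where $z\ne z'$ lie in $Y$, every gap with $z\ne y(w)$ is positive. The corresponding terms of (4) tend to $+\infty$ as $\lambda\to0^+$, so $f_\lambda(w)=f(y(w))$ for small $\lambda$. ∎

**Proof of Property A3.** Let $w\in W^\lambda_{\rm dif}$, and put $w'=w+\lambda u$, $y_1=y(w)$ and $y_2=y(w')$. Take $g$ and $G$ from (2) and (3). Optimality of $y_1$ at $w$ and the strict inequality above give
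$$
f(y_2)\le g(w)=f_\lambda(w)<f(y_1). \tag{5}
$$
Thus $\Delta=f(y_1)-f(y_2)$ is positive, and $g(w)=f(y_1)-\theta\Delta$ for some $\theta\in(0,1]$. Since $u\cdot(y_2-y_1)=-\Delta$, we have
$$
g(w+t\lambda u)=f(y_1)-(\theta+t)\Delta\qquad\text{for all }t\in\mathbb R .
$$
Now slide the segment $[w,w']$ back by $\theta\lambda u$, so that its ends become
$$
w_1=w-\theta\lambda u\qquad\text{and}\qquad w_2=w'-\theta\lambda u .
$$
These correspond to $t=-\theta$ and $t=1-\theta$, so $g(w_1)=f(y_1)$ and $g(w_2)=f(y_2)$. Hence $G$ contains $[w_1,w_2]$, the function $g$ is not constant, and $g(G)=[f(y_2),f(y_1)]$. Because $w\in P_1$ and $w'\in P_2$,
$$
\operatorname{dist}(w_k,P_k)\le\theta\lambda\|u\|\le\lambda\|u\|\qquad\text{for }k=1,2 .
$$
So $g$ is a $\lambda\|u\|$-interpolator that agrees with $f_\lambda$ at $w\in G$. For fixed $\lambda$, both $g$ and $G$ depend only on the pair $(y_1,y_2)$, and there are finitely many pairs. ∎

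### A.2 Details on Restricted Domains

We use one standard fact (Schrijver, 1986, Chapters 7–8). A linear function on a nonempty closed convex polyhedron either attains its supremum, or tends to $+\infty$ along a ray in the polyhedron. That ray can start at any prescribed point of the polyhedron.

**Proof of Proposition 1.** Conditions (i) and (ii) are necessary by definition, so assume that they hold. Since $Y$ is finite, it suffices to find $C$ for a fixed pair $(y_1,y_2)$. Put $h(x)=x\cdot(y_2-y_1)$ and $\Delta=f(y_1)-f(y_2)$. By (5), $0\le h(w)<\lambda\Delta$. We need points $w_1,w_2\in W$ with $h(w_1)=\lambda\Delta$ and $h(w_2)=0$ that satisfy the distance bounds. Convexity of $W$ then gives $g(G\cap W)=[f(y_2),f(y_1)]$.

Let $Q_k$ be the polyhedron of weights in $W$ for which $y_k$ is optimal. Take $a\in P_k\cap W$ and any $b\in Q_k$. Strictly between $a$ and $b$, the solution $y_k$ is optimal, and every optimal solution is also optimal at $a$. The fixed ordering therefore selects $y_k$ there. Thus $Q_k$ is the closure of $P_k\cap W$, and we may measure distances to $Q_k$.

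We have $h\ge0$ on $Q_1$ and $h\le0$ on $Q_2$. Independently of $\lambda$ and $w$, fix a minimizer $p$ of $h$ on $Q_1$ and a point $q\in Q_2$. Then $0\le h(p)\le h(w)<\lambda\Delta$.

If $h(p)=0$, take $w_2=p$, which lies in $Q_2$. Otherwise, let $w_2$ be the zero of $h$ on $[p,q]$. Then
$$
\operatorname{dist}(w_2,Q_2)\le\|p-q\|\le\lambda\,\frac{\Delta\,\|p-q\|}{h(p)} .
$$

By (ii), $\sup_W h>h(p)$. By the fact above, there is a fixed segment or ray in $W$, starting at $p$, on which $h$ takes all values of $h(W)$ above $h(p)$. Its unit direction $v$ has $h(v)>0$. By (ii) again, it contains a point $w_1$ with $h(w_1)=\lambda\Delta$, and
$$
\operatorname{dist}(w_1,Q_1)\le\|w_1-p\|\le\lambda\,\frac{\Delta}{h(v)} .
$$
Both coefficients of $\lambda$ depend only on the pair, as required.

For the last assertion, let $\mathbf 1$ be the all-ones vector. For $y,z\in Y$, the product $(\mathbf 1-y)\cdot z$ counts the elements of $z$ outside $y$. Hence $y$ is the unique minimizer at $\mathbf 1-y\in W$, which gives (i). Also $h(\mathbf 1-y_1)>0$, so a positive multiple of $\mathbf 1-y_1$ gives (ii). ∎
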